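# How Much Panel Data Do Personalized Promotions Need? A Square-Root Threshold for Rank-Based Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer observes $T$ purchases from each customer in a panel. It wants an $\varepsilon$-optimal rule for promoting $n$ brands to a new customer, given $H$ earlier purchases made under any promotion calendar. Each customer has a fixed ranking and responds to promotions on at most $K$ brands. The population is otherwise arbitrary. Offers in the panel may depend on a customer's own purchases, but not on those of others.

Let $J=H+\lceil\log_2(1/\varepsilon)\rceil$. There are absolute constants $c,C$ such that, for $\varepsilon\le 1/20$, $J\le cK$ and $(H+1)K\le 2n$, the worst-case number of customers required is:

- infinite if $T\le H$;
- $\exp\Theta\big((H+1)\log n+\sqrt{KJ}\log(2n/K)\big)$ if $H<T\le c\sqrt{KJ}$;
- $\exp\Theta\big((H+1)\log n+KJ/T\big)$ if $C\sqrt{KJ}\le T\le K$.

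For unrestricted rankings, fixed $H$ and $\varepsilon\le 1/20$, and $H<T\le n$, the number is $\exp\Theta(\log n+\min\{\sqrt n,n/T\})$.

## 1. Preliminaries on promotions and panel data

Jagabathula, Mitrofanov and Vulcano (2022), henceforth JMV, summarize a customer's purchases by a directed acyclic graph (DAG) and use it to choose her promotions. The DAG is nonparametric, but its likelihood is computed under a multinomial logit (MNL) model. We ask how many customers, with how many purchases each, are needed when the logit assumption is dropped.

**Products.** Let $\mathcal N=\{1,\dots,n\}$ be the set of brands. As in JMV, each brand has a promoted copy, written $j$, and a regular copy, written $\bar j$. Let $\mathcal B$ consist of the regular copies and the no-purchase option. Item $b$ earns revenue $r_b\in[0,1]$.

A customer has a ranking $\succ$ of these $2n+1$ items, fixed over time, with $j\succ\bar j$ for all $j$. At each visit the retailer promotes a set $S\subseteq\mathcal N$ and sells the other brands at regular price. Because $j\succ\bar j$, her choice $\mathrm{ch}(S)$ is her top item in $S\cup\mathcal B$. We call every such outcome a purchase.

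Her *default* is $\mathrm{ch}(\emptyset)$, and her *list* is $U=\{j\in\mathcal N:j\succ\mathrm{ch}(\emptyset)\}$. Let $\mathcal P_K$, for $K\le n$, be the set of all distributions $\lambda$ over rankings with $|U|\le K$. The case $K=n$ imposes no restriction. Smaller values are motivated by Table A2 of JMV, which finds few non-dominated brands per customer.

**Rules.** A *calendar* is a sequence of $H\ge0$ promotion sets. A *rule* maps $H$ transactions (promotion sets and purchases) to a promotion set for visit $H+1$. A rule is *$\varepsilon$-optimal* for $\lambda$ if, on every calendar, its expected revenue at visit $H+1$ is within $\varepsilon$ of that of the best rule. The case $H=0$ is the choice of one mass promotion.

**Panels.** A *policy* chooses each promotion set from the customer's earlier transactions. A *design* assigns a $T$-visit policy to each of $m$ customers, drawn independently from $\lambda$. The assignment may use a random seed, which is independent of the rankings and is recorded in the data. Designs therefore include mass promotions, randomized trials and personalized coupons. They exclude experiments that use one customer's purchases to set another's offers.

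Let $m^*$ be the least $m$ with the following property: for each revenue vector, some design and learning procedure return an $\varepsilon$-optimal rule with probability at least $2/3$, for every $\lambda\in\mathcal P_K$. Throughout,
$$h=H+1,\qquad J=H+\lceil\log_2(1/\varepsilon)\rceil .$$

## 2. Main result

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds whenever $T\ge1$, $0<\varepsilon\le1/20$ and $J\le cK$. If $T\le H$, then $m^*=\infty$. In the two ranges below, define*
$$\Phi=h\log\frac nh+\begin{cases}\sqrt{KJ}\,\log(2n/K),& H<T\le c\sqrt{KJ},\\[2pt] KJ/\min\{T,K\},& T\ge C\sqrt{KJ}.\end{cases}$$
*Then*
$$c\,\Phi\le\log m^*\le C\kappa\,\Phi,\qquad\text{where }\ \kappa=1+\frac{\log h}{\log(2n/K)} .$$

The factor $\kappa$ is at most $2$ when $hK\le2n$, and it never exceeds $1+\log_2h$.

**Corollary 1.** *Fix $H$ and $\varepsilon\le1/20$, and let $n\to\infty$. Constants may depend on $H$ and $\varepsilon$.*

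*(a) If $K=n$, then $\log m^*=\Theta(\log n+\min\{\sqrt n,n/T\})$ for all $H<T\le n$. Thus polynomially many customers suffice if and only if $T=\Omega(n/\log n)$.*

*(b) If $K=\lceil\log^2n\rceil$, there are $c',C'>0$ such that $m^*=n^{\Theta(\log n)}$ for $H<T\le c'\log n$, while $m^*=n^{\Theta(1)}$ for $T\ge C'\log n$.*

In part (b), the requirement becomes polynomial once the panel length is of order $\sqrt K$. Such a panel shows only a vanishing fraction of a list of length $K$.

## 3. Technical results

The hypotheses of Theorem 1 hold throughout, with $c$ small. In particular, $h\le J\le\sqrt{KJ}$, $J\ge5$ and $n/h\ge400$. Implied constants are absolute. Sections 3.1–3.3 prove the upper bounds, and Sections 3.4–3.5 prove the lower bounds.

### 3.1. A smoothed likelihood for DAGs

We first replace the likelihood of a DAG by a nearby quantity that is easier to estimate.

A *record* is a sequence $D=((S_1,b_1),\dots,(S_h,b_h))$ with $b_t\in S_t\cup\mathcal B$. Its preference graph has edges from each $b_t$ to the other items of $S_t\cup\mathcal B$. Its likelihood is
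$$\lambda(D)=\Pr[\mathrm{ch}(S_t)=b_t\text{ for all }t].$$
For a deterministic $h$-visit policy $\rho$, let $\mathcal D(\rho)$ be the set of records whose promotion sets follow $\rho$. It has at most $(2n+1)^h$ elements.

Let $A_D=\{b_1,\dots,b_h\}\cap\mathcal N$. A ranking is *compatible* with $D$ if $\mathrm{ch}(S_t\cap A_D)=b_t$ for every $t$. Write $I_D$ for the indicator of this event. The set of *violators* is
$$W_D=\{j\in\mathcal N: j\in S_t\text{ and }j\succ b_t\text{ for some }t\}.$$
Compatibility implies $W_D\subseteq U\setminus A_D$. Moreover, $\lambda(D)=\mathbb E\big[I_D\mathbf 1\{W_D=\emptyset\}\big]$.

**Lemma 1.** *Fix a ranking with $|U|\le K$ and a policy $\rho$. At most $\binom{k+H}{H}$ compatible records in $\mathcal D(\rho)$ have exactly $k$ violators. There are at most $e^{2\sqrt{KJ}}$ compatible records in $\mathcal D(\rho)$ altogether.*

**Proof of Lemma 1:** Let $W_t$ be the set of violators arising from the first $t$ transactions, and put $k_t=|W_t\setminus W_{t-1}|$. The first $t-1$ transactions determine $S_t$ and $W_{t-1}$.

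Arrange $(S_t\cap U)\setminus W_{t-1}$ in order of preference, followed by the default. By compatibility $b_t$ appears in this sequence, and its position is $k_t+1$. Hence $(k_1,\dots,k_h)$ determines the record. There are $\binom{k+H}{H}$ such vectors with sum $k$.

Summing over $k\le K$ gives
$$\binom{K+h}{h}=\sum_i\binom Ki\binom hi\le\sum_i\frac{(Kh)^i}{i!^2}\le e^{2\sqrt{Kh}}.\qquad\square$$

Define the entire function
$$P(z)=\prod_{i=1}^J\Big(1-\frac zi\Big)\cdot\left(\frac{\sin(2\sqrt{z/J})}{2\sqrt{z/J}}\right)^{6J}=\sum_{i\ge0}p_iz^i ,$$
and the *smoothed likelihood* $\tilde\lambda(D)=\mathbb E[I_D\,P(|W_D|)]$.

**Lemma 2.** *For every policy $\rho$,*
$$\sum_{D\in\mathcal D(\rho)}|\tilde\lambda(D)-\lambda(D)|\le\varepsilon/10. \tag{1}$$
*Furthermore, for every complex $z$,*
$$|P(z)|\le4^J\exp\big(12\sqrt J\,|\mathrm{Im}\sqrt z|\big). \tag{2}$$

**Proof of Lemma 2:** We have $P(0)=1$ and $P(1)=\dots=P(J)=0$. For an integer $k>J$,
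$$\binom{k+H}{H}|P(k)|\le\Big(\frac{2ek}J\Big)^J\Big(\frac{ek}J\Big)^J\Big(\frac J{4k}\Big)^{3J}\le4^{-J}\Big(\frac Jk\Big)^J .$$
The sum over $k>J$ is at most $2\cdot4^{-J}\le2\varepsilon^2\le\varepsilon/10$. Lemma 1 now gives (1).

For (2), put $w=2\sqrt{z/J}$. The product over $i$ has modulus at most
$$(J+|z|)^J/J!\le e^J(1+|w|^2/4)^J\le4^J\max\{1,|w|\}^{2J}.$$
Multiply this by the $6J$-th power of the bound $|\sin w/w|\le e^{|\mathrm{Im}\,w|}/\max\{1,|w|\}$. $\square$

The next lemma reduces both upper bounds to an experiment on one customer.

**Lemma 3.** *Suppose that one randomized $T$-visit policy yields, for every record $D$, a statistic $Z_D$ of its seed and the observed purchases. Suppose also that $V\ge1$ and that, for all $\lambda\in\mathcal P_K$, all $D$ and all $\rho$,*
$$\mathbb EZ_D^2\le V,\qquad\sum_{D\in\mathcal D(\rho)}|\mathbb EZ_D-\tilde\lambda(D)|\le\varepsilon/10. \tag{3}$$
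*Then $\log m^*=O(\log V+h\log n+J)$.*

**Proof of Lemma 3:** Run the policy independently on all customers. Put $\eta=\varepsilon/(10(2n+1)^h)$. By Chebyshev's inequality, an average of $\lceil4V/\eta^2\rceil$ copies of $Z_D$ is within $\eta$ of its mean with probability at least $3/4$. Let $\hat\lambda(D)$ be the median of a sufficiently large number $O(nh)$ of independent such averages.

There are at most $(2^n(2n+1))^h$ records. By Hoeffding's inequality and a union bound, with probability at least $2/3$ we have $|\hat\lambda(D)-\mathbb EZ_D|\le\eta$ for all of them. On this event, (1) and (3) give
$$\sum_{D\in\mathcal D(\rho)}|\hat\lambda(D)-\lambda(D)|\le3\varepsilon/10\quad\text{for every }\rho. \tag{4}$$

After $H$ transactions $D'$, promote a set $S$ that maximizes $\sum_br_b\hat\lambda(D',(S,b))$. This rule maximizes estimated revenue on every calendar. A calendar followed by a rule is an $h$-visit policy, so by (4) every estimated revenue is accurate to $3\varepsilon/10$. The rule therefore loses at most $6\varepsilon/10$. It uses $O(nhV/\eta^2)$ customers. $\square$

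### 3.2. Upper bound for short panels

**Proposition 1.** *If $T\ge h$, then $\log m^*=O\big(h\log n+\sqrt{KJ}\log(2nh/K)\big)$.*

**Proof of Proposition 1:** Cauchy's estimate on the circle $|z|=4K$, together with (2), gives $|p_i|\le e^{26\sqrt{KJ}}(4K)^{-i}$. Let $P_d$ be the Taylor polynomial of $P$ of degree $d=\lceil25\sqrt{KJ}\rceil$. Then
$$e^{2\sqrt{KJ}}\max_{0\le k\le K}|P(k)-P_d(k)|\le e^{28\sqrt{KJ}}4^{-d}\le e^{-6J}\le\varepsilon/10. \tag{5}$$
Expanding $k^i=n^i(1-(1-k/n))^i$, we obtain
$$P_d(k)=\sum_{r=0}^d\beta_r(1-k/n)^r,\qquad\sum_r|\beta_r|\le(d+1)e^{26\sqrt{KJ}}(n/K)^d. \tag{6}$$

It remains to test, in $h$ visits, whether a few random brands avoid $W_D$. Call an ordering $\mathbf e=(e_1,\dots,e_g)$ of the distinct items purchased in $D$ *admissible* if each $b_t$ comes first among those of them that lie in $S_t\cup\mathcal B$. A compatible ranking induces an admissible ordering.

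Given $\mathbf e$, the *level* of a brand $j$ is the largest $i$ such that $e_i=b_t$ and $j\in S_t$ for some $t$. The level is $0$ if there is no such $i$. For $Q\subseteq\mathcal N$, put
$$R_i=(\{e_i,\dots,e_g\}\cap\mathcal N)\cup\{j\in Q:j\text{ has level }i\}.$$

**Claim:** Let $\mathbf e$ be admissible. Then $\mathrm{ch}(R_i)=e_i$ for all $i\le g$ if and only if the ranking is compatible with $D$, induces $\mathbf e$, and satisfies $Q\cap W_D=\emptyset$.

*Proof.* The stated choices amount to three conditions: $e_1\succ\dots\succ e_g$; each $e_i$ is weakly preferred to all of $\mathcal B$; and each $e_i$ is weakly preferred to the brands of level $i$ in $Q$. By admissibility, the first two say exactly that the ranking is compatible and induces $\mathbf e$.

Under those two conditions, if $j$ has level $i\ge1$, then $e_i$ is the least preferred purchase made while $j$ was promoted. So $j\notin W_D$ exactly when $e_i\succeq j$. Brands of level $0$ are never violators. This proves the claim.

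The policy makes the following uniform random draws, none of which depends on $D$:

1. A sequence $\mathbf e$ of between $1$ and $h$ distinct items, out of $N\le(2n+2)^h$ possibilities.
2. An integer $r\in\{0,\dots,d\}$.
3. Independent brands $j_1,\dots,j_r\in\mathcal N$ and labels $l_1,\dots,l_r\in\{0,\dots,h\}$.

At visit $i\le g$ it promotes $(\{e_i,\dots,e_g\}\cap\mathcal N)\cup\{j_u:l_u=i\}$.

Set $Z_D=N(d+1)(h+1)^r\beta_r$ if $\mathbf e$ is admissible for $D$, each $l_u$ equals the level of $j_u$, and the observed purchases are $e_1,\dots,e_g$. Otherwise set $Z_D=0$. By the claim,
$$\mathbb EZ_D=\mathbb E\Big[I_D\sum_r\beta_r(1-|W_D|/n)^r\Big]=\mathbb E[I_DP_d(|W_D|)].$$
Lemma 1 and (5) give the bias condition in (3). By (6), we may take $\log V=O(h\log n+\sqrt{KJ}\log(2nh/K))$. Lemma 3 completes the proof. $\square$

### 3.3. Upper bound for long panels

With more visits, the retailer can observe a random sample of the customer's list. The policy no longer has to guess which brands belong to it or where they are ranked.

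**Proposition 2.** *If $C\sqrt{KJ}\le T\le K$, with $C$ large enough, then $\log m^*=O(h\log n+KJ/T)$.*

**Proof of Proposition 2:** Put $\mu=T/(8K)$ and define $\hat P(y)=\sum_{i\le y}p_i\,(y)_i\,\mu^{-i}$, where $(y)_i$ is the falling factorial.

**Claim:** If $Y$ is Poisson with mean $\mu k$, then $\mathbb E\hat P(Y)=P(k)$ and
$$\mathbb E\hat P(Y)^2\le V_0:=2\cdot16^Je^{288J/\mu}.$$

*Proof.* The first identity follows from $\mathbb E(Y)_i=(\mu k)^i$. The bound is immediate for $k=0$, so let $k>0$. Let $G$ be a standard complex Gaussian variable. Then $|G|^2$ is exponential with mean one, and $\mathbb E[G^r\bar G^{r'}]=r!\,\mathbf 1\{r=r'\}$.

The identity $(y)_i(y)_{i'}=\sum_r\binom ir\binom{i'}rr!\,(y)_{i+i'-r}$ gives
$$\mathbb E\hat P(Y)^2=\sum_{r\ge0}\frac{(k/\mu)^r}{r!}P^{(r)}(k)^2=\mathbb E\big|P\big(k+\sqrt{k/\mu}\,G\big)\big|^2 .$$
To justify the rearrangements, note that (2) and Cauchy's estimate bound $\sum_i|p_i|x^i$ by $2\cdot4^Je^{12\sqrt{2Jx}}$ for $x\ge0$. The same computation with $|p_i|$ in place of $p_i$ is therefore finite.

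For $z=k+\sqrt{k/\mu}\,G$, the principal square root satisfies
$$|\mathrm{Im}\sqrt z|\le|\sqrt z-\sqrt k|\le|z-k|/\sqrt k=|G|/\sqrt\mu .$$
By (2),
$$|P(z)|^2\le16^Je^{24\sqrt{J/\mu}\,|G|}\le16^Je^{288J/\mu+|G|^2/2}.$$
Since $\mathbb Ee^{|G|^2/2}=2$, the claim follows.

The policy draws $A$ uniformly from the $N\le(n+1)^h$ sets of at most $h$ brands. It also draws independent Poisson variables $\xi_j$, $j\in\mathcal N$, of mean $\mu$, and puts $Q=\{j:\xi_j>0\}$. It first promotes $A\cup Q$. After each purchase of a promoted copy, it withdraws that promotion.

Say that the policy *finishes* if the default is bought within $T$ visits. In that case it has revealed the default, the set $(A\cup Q)\cap U$, and the order of that set. Hence
$$Z_D=N\,\mathbf 1\{A=A_D\}\,\mathbf 1\{\text{finishes}\}\;I_D\,\hat P\Big(\sum_{j\in W_D}\xi_j\Big)$$
can be computed from the data. By the claim, $\mathbb EZ_D^2\le NV_0$. Without the indicator of finishing, its mean would be exactly $\tilde\lambda(D)$.

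Failure to finish requires $\sum_{j\in U}\xi_j\ge T-h\ge T/2$. This sum is Poisson with mean at most $T/8$. Given the ranking and $A$, the failure probability is therefore at most $e^{(e-1)T/8-T/2}\le e^{-T/4}$.

By Cauchy–Schwarz and Lemma 1, the total bias in (3) is at most
$$e^{2\sqrt{KJ}}\sqrt{V_0}\,e^{-T/8}=\exp\big(O(\sqrt{KJ})-T/8\big).$$
This is at most $\varepsilon/10$ when $C$ is large. Finally, $\log(NV_0)=O(h\log n+KJ/T)$, so Lemma 3 applies. $\square$

### 3.4. Populations for the lower bounds

From now on, regular copies earn $1$, promoted copies earn $1/2$, and no purchase earns $0$. Reserve one brand $\ell$.

A *test customer* has an ordered list $U$ ending in $\ell$, and a sign $y\in\{\pm1\}$. Her default is $\bar\ell$ if $y=1$ and no purchase if $y=-1$. The remaining items follow in a fixed order, promoted copies first. Promoting $S$ earns
$$\tfrac12+\tfrac y2\,\mathbf 1\{S\cap U=\emptyset\}. \tag{7}$$
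The retailer thus wants a promotion to reach exactly the customers who would not pay full price.

**Lemma 4.** *Let $\lambda_+\in\mathcal P_K$ consist of test customers, and obtain $\lambda_-$ by reversing every sign. Suppose that, on a calendar whose sets all meet every list, some rule earns more than $1/2+2\varepsilon$ under $\lambda_+$. Then, for any successful design, the laws of the data under $\lambda_+$ and $\lambda_-$ are at total variation distance at least $1/3$.*

**Proof of Lemma 4:** Purchases on this calendar do not depend on $y$. By (7), the revenues of any rule under $\lambda_+$ and $\lambda_-$ sum to $1$. The two optimal revenues sum to more than $1+2\varepsilon$, because promoting $\ell$ always earns $1/2$. So no rule is $\varepsilon$-optimal for both populations.

The event that the output is $\varepsilon$-optimal for $\lambda_+$ therefore has probability at least $2/3$ under $\lambda_+$ and at most $1/3$ under $\lambda_-$. $\square$

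**Proposition 3.** *(a) If $T\le H$, then $m^*=\infty$. (b) For every $T$, $\log m^*=\Omega(h\log(n/h)+J)$.*

**Proof of Proposition 3:** (a) Let every list consist of the same $H$ pairs of brands, one pair after another, followed by $\ell$. Independent uniform signs $x_1,\dots,x_H$ give the orders within the pairs. Under $\lambda_\pm$, set $y=\pm\prod_tx_t$.

The calendar that promotes pair $t$ at visit $t$ reveals $x$, after which a rule can earn $3/4$. On the other hand, each purchase depends on at most one of $x_1,\dots,x_H,y$, and the promotion set determines which. Any $H$ of these signs are independent and uniform under both populations. The data therefore have the same law, and Lemma 4 rules out success.

(b) Form $h$ groups of $q=\lfloor(n-1)/h\rfloor$ brands other than $\ell$. A customer's list contains one uniform brand from each group, in group order, followed by $\ell$. Write $x\in[q]^h$ for these brands. Set $y=f(x)$, where $f$ is a uniformly random sign function.

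Use the calendar that promotes group $t$ at visit $t\le H$. A retailer who knows $f$ then promotes those brands $j$ of the last group with $f(x_1,\dots,x_H,j)=-1$. This is optimal and earns $3/4$ on average over $f$.

The data depend on $f$ at no more than $m$ points. By (7), a learned rule earns at most $1/2+m/(2q^h)$ on average. Its loss never exceeds $1/2$, so a successful procedure has expected loss at most $2\varepsilon/3+1/6\le1/5$. Hence $m\ge q^h/10$, and
$$\log m^*\ge\tfrac12h\log(n/h)\ge h. \tag{8}$$
Because $\log m^*\ge1$, additive constants in our other lower bounds can be absorbed.

Finally, take $U=\{\ell\}$ and $\Pr[y=1]=1/2\pm3\varepsilon$, with the calendar that always promotes $\ell$. Under $\lambda_+$, promoting nothing earns $1/2+3\varepsilon$. Each customer contributes total variation at most $6\varepsilon$, so Lemma 4 gives $m^*\ge1/(18\varepsilon)$. Together with (8), this proves (b). $\square$

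### 3.5. Lower bounds that depend on panel length

We use two published results. Let $\mathrm{NOR}:\{\pm1\}^u\to\{\pm1\}$ equal $1$ only at the all-ones vector.

**Approximate degree (Nisan and Szegedy 1994).** *There is $c_0>0$ such that every real polynomial within $0.98$ of $\mathrm{NOR}$ on $\{\pm1\}^u$ has degree at least $c_0\sqrt u$.*

The error $0.98$ reduces to the customary constant by composition with a fixed univariate polynomial. Linear programming duality then gives a function $\psi$ on $\{\pm1\}^u$ with three properties:

- $\sum|\psi|=1$;
- $\psi$ is orthogonal to all polynomials of degree below $c_0\sqrt u$;
- $\sum\psi\cdot\mathrm{NOR}\ge0.98$.

Since $\sum\psi=0$, we have $\psi(1,\dots,1)\ge0.49$. The points where the sign of $\psi$ differs from $\mathrm{NOR}$ have $|\psi|$-mass at most $0.01$.

**Hypercontractivity (see O'Donnell 2014, Chapter 9).** *For a real function $f$ on a uniform Boolean cube and $0\le\delta\le1$, its Fourier coefficients satisfy $\sum_M\delta^{|M|}\hat f(M)^2\le\|f\|_{1+\delta}^2$.*

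The first construction in the next proof is due to Sherstov (2012). We include the details needed here.

**Lemma 5.** *There is $c_1>0$ such that, for every $s\ge J$, there are $\Psi:\{\pm1\}^s\to\mathbb R$ and $F\subseteq\{\pm1\}^s$ satisfying:*

1. *$\sum|\Psi|=1$ and $\sum_{z\in F}\Psi(z)>4\varepsilon$.*
2. *$\Psi$ is orthogonal to all polynomials of degree below $d=c_1\sqrt{sJ}$.*
3. *Either membership in $F$ is determined by the values of $\mathrm{NOR}$ on $H$ blocks of coordinates, or $F$ is the set on which certain specified coordinates all equal $1$.*

**Proof of Lemma 5:** Put $L=J-H\ge5$. In both cases below, we extend $\Psi$ uniformly over unused coordinates.

*Case 1: $H\ge L$.* Take $H$ blocks $z^{(1)},\dots,z^{(H)}$ of size $u=\lfloor s/H\rfloor$. Let $X(z)$ count the blocks on which the sign of $\psi$ differs from $\mathrm{NOR}$. With $k=\lfloor H/2\rfloor$, define
$$\Psi_0(z)=\prod_{i=1}^k\Big(1-\frac{X(z)}i\Big)\prod_{t=1}^H\psi(z^{(t)}).$$

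The first product is a linear combination of functions that each depend on at most $k$ blocks. Fix one such function and a monomial of degree below $(H-k)c_0\sqrt u$. The monomial has degree below $c_0\sqrt u$ in one of the other blocks, and summing over that block gives zero. Thus $\Psi_0$ is orthogonal to all degrees below $c_0\sqrt{sJ}/4$.

The $|\Psi_0|$-mass at $X=0$ is at least $0.99^H$, and there $\Psi_0$ has the sign of $\prod_t\mathrm{NOR}(z^{(t)})$. For $X\ge1$, the first product has modulus $\binom{X-1}{k}\le\binom X{k+1}$. The remaining mass is therefore at most
$$\binom H{k+1}(0.01)^{k+1}\le0.1\,(0.2)^H\le0.99^H/40 .$$
Normalize $\Psi_0$ to obtain $\Psi$, and take $F=\{\prod_t\mathrm{NOR}(z^{(t)})=1\}$. Since $\sum\Psi=0$, we get $\sum_F\Psi\ge39/82>4\varepsilon$.

*Case 2: $H<L$.* Take $r=\lfloor(L-3)/2\rfloor\ge J/12$ blocks of size $u=\lfloor s/r\rfloor$. Let $\Psi$ be the product of $r$ copies of $\psi$. It is orthogonal to all degrees below $rc_0\sqrt u$, which is at least $c_0\sqrt{sJ/24}$. Let $F$ require all coordinates in these blocks to equal $1$. Then $\sum_F\Psi\ge0.49^r\ge2^{3-L}>4\varepsilon$.

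In both cases $c_1=c_0/5$ works. $\square$

We next bound what purchases can reveal. Form disjoint groups of $q$ brands other than $\ell$, and fix a common order of all these brands. A vector $x$ selects one brand from each group. The customer's list consists of the selected brands in the common order, followed by $\ell$.

**Lemma 6.** *Fix $y$ and a deterministic $T$-visit policy. Let $\alpha_\tau$ be the probability of transcript $\tau$ when $x$ is uniform. Then $\sum_\tau\sqrt{\alpha_\tau}\le(4q)^{T/2}$.*

**Proof of Lemma 6:** A visit scans the promoted brands in the common order and stops at the first selected one. Conditional on everything scanned so far, including at earlier visits, $x$ is uniform on a product set. The next brand therefore stops the scan with probability either zero or at least $1/q$.

Ignore the brands with probability zero. Let $\eta_i\ge1/q$ be the other stopping probabilities, and put $w_i=\prod_{i'\le i}(1-\eta_{i'})$. Since $1-\sqrt{1-\eta}\ge\eta/2$,
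$$\sqrt{\eta_iw_{i-1}}\le2\sqrt q\,(\sqrt{w_{i-1}}-\sqrt{w_i}).$$
If the scan never stops, there is one further outcome, whose probability is the final $w_i$. By telescoping, the square roots of the conditional outcome probabilities sum to at most $2\sqrt q$. Iterating over the $T$ visits proves the lemma. $\square$

**Proposition 4.** *(a) For every $T$, $\log m^*=\Omega(\min\{\sqrt{KJ},KJ/T\})$.*

*(b) If $T\le c\sqrt{KJ}$, then $\log m^*=\Omega(\sqrt{KJ}\log(2n/K))$.*

**Proof of Proposition 4:** We hide $s$ bits $\chi(x)=(\chi_1(x),\dots,\chi_s(x))$ in the customer's list. Each bit has its own $\nu$ groups. The functions $\chi_i$ are drawn independently, once for the whole population, in one of two ways.

- *Encoding I:* $q=2$ and $\nu\ge8$. Identify each group with $\{\pm1\}$. Then $\chi_i$ is a uniform sign times a uniformly chosen one of its $\nu$ coordinates.
- *Encoding II:* $\nu=1$ and $q\ge4$ is a power of two. Identify the group with a Boolean cube. Then $\chi_i$ is a uniform sign times a uniform nonconstant character.

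For every realization of $\chi$, the vector $\chi(x)$ is uniform when $x$ is uniform. There are also sets of brands $M_i$ such that $\chi_i(x)=-1$ exactly when $U$ meets $M_i$.

*The populations.* Take $\Psi,F,d$ from Lemma 5. Under $\lambda_\pm$, give $x$ the density $2^s|\Psi(\chi(x))|$ relative to the uniform law, and set $y=\pm\,\mathrm{sign}\,\Psi(\chi(x))$.

If $F$ has the first form, use the calendar that promotes, at visit $t$, brand $\ell$ and all $M_i$ in block $t$. It reveals whether $\chi(x)\in F$. Promote nothing if so, and promote $\ell$ otherwise. If $F$ has the second form, use the calendar that always promotes $\ell$, and then promote the union of the specified sets $M_i$.

By (7), either rule earns $\frac12+\frac12\sum_F\Psi>\frac12+2\varepsilon$ under $\lambda_+$. Lemma 4 thus applies for every $\chi$.

**Claim:** For a deterministic policy chosen independently of $\chi$, let $\Delta$ be the total variation distance between one customer's transcript laws under $\lambda_+$ and $\lambda_-$. Then
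$$\mathbb E_\chi\Delta\le\begin{cases}2^{-d+12T/\nu}&\text{in Encoding I},\\(q-1)^{-d/2}(4q)^{T/2}&\text{in Encoding II}.\end{cases}\tag{9}$$

*Proof.* Let $f_{y,\tau}(x)$ indicate that $(x,y)$ produces transcript $\tau$. Write $\mathbb E_x$ for the uniform average. The joint densities of $(x,y)$ under the two populations differ by $y\,2^s\Psi(\chi(x))$. Hence
$$\Delta\le\tfrac12\sum_{y,\tau}|\Gamma_{y,\tau}|,\qquad\Gamma_{y,\tau}=\mathbb E_x\big[f_{y,\tau}(x)\,2^s\Psi(\chi(x))\big].$$

The Fourier coefficients of $2^s\Psi$ have modulus at most $1$ and vanish in degrees below $d$. Averaging over the independent signs in $\chi$ removes cross terms. Writing $f=f_{y,\tau}$, $\Gamma=\Gamma_{y,\tau}$ and $\alpha=\mathbb E_xf$, we obtain
$$\mathbb E_\chi\Gamma^2\le\sum_{|I|\ge d}\mathbb E_\chi\Big(\mathbb E_x\Big[f\prod_{i\in I}\chi_i\Big]\Big)^2. \tag{10}$$

In Encoding II, the product is, up to sign, a uniform choice among $(q-1)^{|I|}$ characters. Different sets $I$ give disjoint families of characters. Parseval's identity bounds (10) by $(q-1)^{-d}\alpha$. Taking square roots and applying Lemma 6 proves this case.

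In Encoding I, the product is, up to sign, a uniform choice among $\nu^{|I|}$ monomials of degree $|I|$. The families are again disjoint. With $\delta=4/\nu\le1/2$, hypercontractivity bounds (10) by
$$\sum_{|M|\ge d}\nu^{-|M|}\hat f(M)^2\le4^{-d}\alpha^{2/(1+\delta)}\le4^{-d}\alpha^{2(1-\delta)}.$$
Jensen's inequality and Lemma 6 give
$$\sum_\tau\alpha_\tau^{1-\delta}\le\Big(\sum_\tau\sqrt{\alpha_\tau}\Big)^{2\delta}\le8^{\delta T}.$$
This proves the claim.

Given the design's seed and the population, the customers' transcripts are independent. Total variation is subadditive over independent observations, and the seed is independent of $\chi$. By Lemma 4, $m^*$ times the right side of (9) is therefore at least $1/3$.

*Parameters for (a).* Put $\Lambda=\min\{\sqrt{KJ},KJ/T\}$ and $C_1=\max\{8,(96/c_1)^2\}$. If $\Lambda^2<8C_1J^2$, then Proposition 3(b) suffices. Otherwise use Encoding I with
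$$\nu=\lceil C_1KJ/\Lambda^2\rceil,\qquad s=\lfloor K/(4\nu)\rfloor .$$
The construction uses $2s\nu+1\le K$ brands. Also $s\ge J$ and $s\ge\Lambda^2/(16C_1J)$. Consequently,
$$d\ge\frac{c_1\Lambda}{4\sqrt{C_1}},\qquad\frac{12T}\nu\le\frac{12\Lambda}{C_1}\le\frac d2 .$$
It follows that $m^*\ge2^{d/2}/3$.

*Parameters for (b).* If $n/K<4$, apply (a). Otherwise use Encoding II with $s=K-1$, and let $q$ be the largest power of two not exceeding $n/K$. Lists have length $K$, and at most $n$ brands are used.

For small $c$ we have $T\le d/8$. Since $q-1\ge q^{3/4}$ and $4q\le q^2$, the bound in (9) is at most $q^{-d/4}$. Hence $m^*\ge q^{d/4}/3$. The result follows from $\log q\ge\frac12\log(2n/K)$. $\square$

### 3.6. Proofs of the results in Section 2

**Proof of Theorem 1:** Propositions 3 and 4 give the impossibility statement and the lower bounds. Propositions 1 and 2 give the upper bounds, where we use only $K$ visits if $T>K$. To express them through $\Phi$, observe that $\log(2nh/K)=\kappa\log(2n/K)$. Also $\log n\le\kappa\log(n/h)$, because $K\ge2h$. $\square$

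**Proof of Corollary 1:** For (a), Proposition 1 gives $\log m^*=O(\sqrt n)$ for every $T>H$. Proposition 2 gives $O(\log n+n/T)$ once $T\ge C\sqrt{nJ}$. Propositions 3(b) and 4(a) supply the matching lower bound for all $T$. Part (b) follows by substitution in Theorem 1. $\square$

## 4. Robustness of the results

### 4.1. Robustness with respect to the objective

By (4), the same data estimate the joint law of $H+1$ purchases under every policy at once. The upper bounds therefore cover any objective in $[0,1]$ that depends on those transactions, such as average revenue over all visits. They also allow constraints on the policy, including the limits on the number and repetition of promotions studied by JMV.

### 4.2. Robustness with respect to the source of data

Suppose that each panelist instead answers $T$ arbitrary yes-or-no questions about her ranking, chosen in light of her own earlier answers. There are at most $2^T$ transcripts, so $\sum_\tau\sqrt{\alpha_\tau}\le2^{T/2}$ and the conclusion of Lemma 6 still holds. Proposition 3(b) holds even when entire rankings are observed. The bound $\log m^*\ge c\Phi$ thus applies to all such surveys.

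### 4.3. Robustness with respect to the choice model

In the model of JMV, a customer redraws at each visit a ranking consistent with her DAG. A total order is one such DAG. Our lower bounds therefore hold for that model whenever the distribution of DAGs is unrestricted, even if the logit weights are known.

The upper bounds require fixed rankings, but they do not use the pairing of promoted and regular copies. They apply unchanged to ordinary assortments, where $\mathcal B$ contains only the no-purchase option.

## 5. Comparison with earlier work

**Choice models.** Jagabathula and Vulcano (2018) and JMV develop DAG-based prediction and promotion methods. Akcay, Berbeglia and Lin (2026) extend panel estimation to Markov chain choice models. Guarantees for learning from choices are available under structural restrictions, such as sparse populations (Farias et al. 2013, Susan et al. 2022) or the MNL model (Chierichetti et al. 2026).

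The closest result we know for arbitrary rankings is that of Chierichetti et al. (2024). Using polynomial approximation, they show that offer sets of size $\Theta(\sqrt n)$ are necessary and sufficient to predict single choices. This yields learning from $n^{O(\sqrt n)}$ observations. At fixed accuracy, Proposition 1 with $H=0$, $T=1$ and $K=n$ needs only $e^{O(\sqrt n)}$.

Theorem 1 treats a broader question. It allows offers of any size, repeated observations and personalized decisions, and its lower bounds concern revenue itself. We know of no earlier matching bounds relating the number of customers to the length of the panel.

**Sources of the techniques.**

- Approximants that vanish at the first few integers go back to Kahn et al. (1996).
- Unbiased polynomial estimation under Poisson sampling is standard (Wu and Yang 2016).
- The exponent $KJ/T$ has counterparts in lossy population recovery (Moitra and Saks 2013, Polyanskiy et al. 2017) and in the degree–weight tradeoffs of Bogdanov et al. (2019).
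- Encoding I is the pattern matrix of Sherstov (2011), and its analysis by hypercontractivity follows Gavinsky et al. (2008).
- Dagan and Feldman (2020) use moment-matching distributions for lower bounds on non-interactive learning.

Lemmas 1 and 6 connect these tools to purchase data. Lemma 1 controls the approximation error over all DAGs that a policy can generate, without putting a factor $\log n$ into $J$. Lemma 6 bounds the information in a purchase independently of how many brands are promoted.

## 6. Managerial insights and limitations

In the worst case, lengthening a panel has two effects at well-separated scales. Visit $H+1$ makes learning possible. Further visits leave the order of the exponent unchanged, up to the factor $\kappa$, until $T$ is of order $\sqrt{KJ}$. From then on, the catalog size enters only through $n^{O(H+1)}$, and the remaining exponent falls as $1/T$. A simple policy achieves this: issue a random book of single-use coupons and let the customer redeem them over successive visits.

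The results also give a reason for structural assumptions such as the one in JMV. For unrestricted rankings and $T=o(n/\log n)$, no method can guarantee near-optimal promotions from a historical panel of polynomial size.

Four limits should be kept in mind:

- The bounds count customers. We do not give an efficient algorithm for the final maximization over promotion sets.
- The constants are not optimized, and the threshold is located only up to a constant factor.
- The gap $\kappa$ remains open when both $H$ and $K/n$ are large.
- Proposition 4 does not cover experiments that adapt across customers.
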